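\documentclass[twocolumn]{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\realsgeq}{\mathbb{R}_{\geq 0}}
\newcommand{\nats}{\mathbb{N}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Opt}{\mathcal{O}}
\newcommand{\reach}{\mathcal{R}}
\newcommand{\csol}{\widehat{\mathcal{S}}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\con}{con}

\title{Regularity of the Optimal Cost and Optimal Solutions for Well-Posed Hybrid Systems via the Direct Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
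\maketitle

\begin{abstract}
For fixed-time hybrid optimal control problems without terminal constraints, Alt{\i}n and Sanfelice showed that the optimal cost depends continuously, and optimal solutions upper semicontinuously, on the initial condition, the horizon, and perturbations. They assume a feasible problem with continuous cost, outer well-posedness, pre-forward completeness, a dominated inner well-posed perturbation, and that each reachable point is reached by a solution that neither jumps nor stops at the final ordinary time. We give a short proof from the definitions, under the same assumptions. A single convergent subsequence of nearly optimal solutions yields all the conclusions, so no augmented system, semicontinuity theory of reachable sets, or maximum theorem is needed. The proof also shows that it suffices to check the last assumption on one optimal solution.
\end{abstract}

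\section{Introduction}
\label{sec:intro}

Hybrid dynamical systems combine continuous evolution with instantaneous transitions. In the framework of hybrid inclusions~\cite{book}, solutions with different jump times are compared through their graphs, and robustness rests on the compactness properties of graphical convergence established in~\cite{GT06}. Work on optimal control of hybrid systems includes maximum principles~\cite{sussmann}, existence of optimal controls~\cite{goebel}, and model predictive control~\cite{mpc}. Since such problems are solved with inexact data, it matters whether the optimal cost and the optimal solutions converge as the errors vanish.

Alt{\i}n and Sanfelice answered this question in~\cite{AS}, using the notion of inner well-posedness that they introduced in~\cite{cdc,reach}. Their main result consists of continuity of the optimal cost \cite[Theorem~13]{AS} and, under the same hypotheses, local boundedness and outer/upper semicontinuity of optimal solutions \cite[Theorem~15]{AS}.\footnote{All references to~\cite{AS} are to its arXiv version. Results of~\cite{cdc,reach} are numbered as they are cited there.} Their proof, the only earlier one we know of, converts the problem to minimization over a reachable set. For the cost, it uses an augmented hybrid system, two semicontinuity theorems for reachable sets \cite[Theorems~35 and~36]{reach}, and Berge's maximum theorem. To return from terminal points to solutions, it uses a stronger maximum theorem together with \cite[Lemma~2 and Theorem~37]{reach}, \cite[Proposition~4.2]{cdc}, and \cite[Theorems~5.25 and~6.1, Proposition~6.34]{book}.

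The passage to reachable sets and back can be avoided. Both notions of well-posedness are statements about sequences of solutions, and they supply the two things that the direct method requires: limits of minimizing sequences, and competitors for the perturbed problems.

\subsection{Problem Formulation and Contributions}

We consider hybrid systems $\HS=(C,F,D,G)$ of the form
\begin{equation}
\label{eq:H}
\HS\ \left\{
\begin{aligned}
\dot x&\in F(x) & x&\in C\\
x^+&\in G(x) & x&\in D,
\end{aligned}\right.
\end{equation}
where $F,G:\reals^n\rightrightarrows\reals^n$, $C\subset\dom F$, and $D\subset\dom G$. Let $\csol_\HS$ be the set of solutions with compact domain. For such a solution $x$ with terminal time $(T,J)$, write
\[
e(x):=(x(0,0),(T,J),x(T,J)).
\]
Given a nonnegative real-valued cost function $\J$ of these endpoint data and a constraint set $\Omega$, the problem is
\begin{equation}
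\label{eq:ocp}
\underset{x\in\csol_\HS}{\text{minimize}}\ \ \J(e(x))
\quad\text{subject to}\ \ e(x)\in\Omega .
\end{equation}
The optimal cost is the infimum in~\eqref{eq:ocp}, and is $\infty$ if the problem is infeasible. The main result of~\cite{AS} concerns $\Omega=\{x_0\}\times\{(T,J)\}\times\reals^n$. Under its hypotheses, summarized in the abstract and listed as \ref{H1}--\ref{H4} below, we prove
\begin{enumerate}
\item continuity of the optimal cost, and subsequential convergence of nearly optimal solutions to an optimal one (Theorem~\ref{thm:cost});
\item local boundedness and outer/upper semicontinuity of optimal solutions (Theorem~\ref{thm:sol}).
\end{enumerate}
The whole argument consists of Lemmas~\ref{lem:graph}, \ref{lem:compact}, and~\ref{lem:recovery} and the chain of inequalities~\eqref{eq:chain}. It quotes no theorem on hybrid systems, set-valued maps, or parametric optimization.

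The same lemmas give the existence and approximation results of~\cite{AS} (Theorems~\ref{thm:exist} and~\ref{thm:window}). They also show that lower semicontinuity of the optimal cost comes from outer well-posedness, and upper semicontinuity from inner well-posedness. These directions are interchanged in \cite[Theorems~9--11]{AS}, as Section~\ref{sec:ex} confirms. The interchange does not affect the validity of the continuity theorem.

The ideas we use are classical. Combining compactness with a recovery sequence is the standard argument of $\Gamma$-convergence, or epi-convergence; see \cite[Chapter~7]{dalmaso} and \cite[Chapter~7]{RW}, as well as \cite{BDM} for its use in optimal control and \cite{CFL} for its relation to Berge's theorem. The extraction in Lemma~\ref{lem:compact} follows \cite{GT06} and \cite[Chapter~6]{book}; see also \cite[Lemma~2.1]{GT26}. Lemmas~\ref{lem:compact} and~\ref{lem:recovery} do for one sequence of solutions what \cite[Theorems~35 and~36]{reach} do for reachable sets, and the final contradiction in Theorem~\ref{thm:sol} is as in~\cite{AS}. Our contribution is the reduction of the proof to these few steps.

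\subsection{Organization of the Paper}

Sections~\ref{sec:prelim} and~\ref{sec:wp} contain the definitions and an elementary lemma on graphs. Section~\ref{sec:main} proves the main results. Section~\ref{sec:remarks} discusses the assumption on the final time, and Section~\ref{sec:ex} gives examples.

\section{Preliminaries}
\label{sec:prelim}

We write $\nats=\{0,1,\dots\}$, $|\cdot|$ for the Euclidean norm, and $\ball$ for the closed unit ball. Closure, convex hull, domain, and graph are denoted $\cl$, $\con$, $\dom$, and $\gph$. Subsequences are not relabeled.

\subsection{Hybrid Inclusions: Solutions and Reachable Sets}
\label{sec:solutions}

A set $E\subset\realsgeq\times\nats$ is a \emph{hybrid time domain} if, for each $(T,J)\in E$, its intersection with $[0,T]\times[0,J]$ has the form $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$ with $0=t_0\leq\dots\leq t_{J+1}=T$. A \emph{hybrid arc} is an $\reals^n$-valued function $x$ on a hybrid time domain such that $x(\cdot,j)$ is locally absolutely continuous on each interval $I^j:=\{t:(t,j)\in\dom x\}$. We call $t$ a \emph{jump time} of $x$ if $t\in I^j\cap I^{j+1}$ for some $j$. The arc is a \emph{solution} of $\HS$ if $x(0,0)\in\cl(C)\cup D$ and, for each~$j$,
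\begin{itemize}
\item $x(t,j)\in C$ for all $t$ interior to $I^j$, and $\dot x(t,j)\in F(x(t,j))$ for almost all $t\in I^j$;
\item $x(t,j)\in D$ and $x(t,j+1)\in G(x(t,j))$ when $t\in I^j\cap I^{j+1}$.
\end{itemize}
If $\dom x$ is compact, its last point $(T,J)$ is the \emph{terminal time} of $x$, and $T$ is the \emph{terminal ordinary time}. The \emph{truncation} of a solution at $(T,J)\in\dom x$ is its restriction to $[0,T]\times[0,J]$, which is a solution with terminal time $(T,J)$.

A solution is \emph{maximal} if it has no proper extension, and \emph{complete} if its domain is unbounded. The system is \emph{pre-forward complete} from $x_0$ if each maximal solution from $x_0$ is bounded or complete. A solution has \emph{finite escape time} if $|x(t,J)|\to\infty$ as $t\nearrow T$ for some $(T,J)\in\realsgeq\times\nats$. Such a solution is neither bounded nor complete, and it is maximal because an extension would be continuous at $(T,J)$. Pre-forward completeness therefore excludes it.

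The \emph{reachable set} $\reach_\HS(x_0,T,J)$ consists of the values $x(T,J)$ of the maximal solutions from $x_0$ that are defined at $(T,J)$. Every solution has a maximal extension, by Zorn's lemma. Hence this is also the set of terminal points of the solutions from $x_0$ with terminal time $(T,J)$.

\subsection{Graphical Convergence and Closeness}

The \emph{outer limit} (respectively, \emph{inner limit}) of a sequence of sets consists of the points whose every neighborhood meets infinitely many (respectively, all but finitely many) of the sets. Both limits are closed. Hybrid arcs $x_i$ \emph{converge graphically} if the two limits of $\{\gph x_i\}$ agree, and the possibly set-valued mapping with that graph is their \emph{graphical limit}. The sequence is \emph{locally eventually bounded} if, for each $\tau\geq0$, one bounded set contains the values $x_i(t,j)$ with $t+j\leq\tau$ for all large~$i$.

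Two arcs $x,x'$ are \emph{$(\tau,\varepsilon)$-close} if each $(t,j)\in\dom x$ with $t+j\leq\tau$ admits $(t',j)\in\dom x'$ with $|t-t'|<\varepsilon$ and $|x(t,j)-x'(t',j)|<\varepsilon$, and likewise with $x$ and $x'$ exchanged. Let $d(x,x')$ be the Hausdorff distance between $\gph x$ and $\gph x'$. Convergence in $d$ to an arc with compact domain implies graphical convergence. Since $j$ is an integer, $d(x,x')<\min\{\varepsilon,1\}$ implies $(\tau,\varepsilon)$-closeness for every~$\tau$.

The following facts are standard; cf.\ \cite[Chapter~4]{RW}.

\begin{lem}
\label{lem:graph}
Every sequence of hybrid arcs has a graphically convergent subsequence. If $\{x_i\}$ is locally eventually bounded and converges graphically to a hybrid arc $x$, the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $(t_i,j_i)\in\dom x_i$ and $(t_i,j_i)\to(t,j)$, then $(t,j)\in\dom x$ and $x_i(t_i,j_i)\to x(t,j)$.
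\item If the sets $\dom x_i$ are uniformly bounded, then $\dom x$ is compact and $d(x_i,x)\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
By diagonalization, choose a subsequence such that each open ball with rational center and radius meets either finitely many or all but finitely many of the graphs. Then the outer and inner limits agree.

(a) The sequence $x_i(t_i,j_i)$ is bounded, and each of its cluster points $y$ satisfies $(t,j,y)\in\gph x$.

(b) For large $i$ the graphs lie in one compact set, so $\gph x$ is compact. Fix $\varepsilon>0$. If infinitely many graphs had a point at distance at least $\varepsilon$ from $\gph x$, these points would cluster outside $\gph x$, which is impossible. In the other direction, finitely many balls of radius $\varepsilon/2$ centered on $\gph x$ cover it, and each meets $\gph x_i$ for large $i$. Thus $d(x_i,x)\leq\varepsilon$ for large $i$.
\end{proof}

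\section{Background on Well-Posedness}
\label{sec:wp}

From the definitions in \cite[Section~3]{AS} we keep only the clauses that are used below. Systems and families satisfying the definitions there satisfy those here. A property holds \emph{on} a set if it holds at each of its points.

\begin{defn}[Perturbation and Domination]
For $\rho:\reals^n\to\realsgeq$, let $B_x:=x+\rho(x)\ball$. The system $\HS^\rho$ has data
\begin{align*}
C^\rho&=\{x:B_x\cap C\neq\varnothing\},\\
F^\rho(x)&=\cl\con F(B_x\cap C)+\rho(x)\ball,\\
D^\rho&=\{x:B_x\cap D\neq\varnothing\},\\
G^\rho(x)&=\textstyle\bigcup\{B_y:y\in G(B_x\cap D)\}.
\end{align*}
A family $\{\HS_\delta=(C_\delta,F_\delta,D_\delta,G_\delta)\}_{\delta\in(0,1)}$ is \emph{dominated} if there is a continuous $\rho$ such that $C_\delta\subset C^{\delta\rho}$, $F_\delta(x)\subset F^{\delta\rho}(x)$, $D_\delta\subset D^{\delta\rho}$, and $G_\delta(x)\subset G^{\delta\rho}(x)$ for all $\delta$ and $x$.
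\end{defn}

For a dominated family, solutions of $\HS_\delta$ and of $\HS_0:=\HS$ are solutions of $\HS^{\delta\rho}$.

\begin{defn}[Outer Well-Posedness]
\label{def:outer}
The system $\HS$ is \emph{outer well-posed} at $x_0$ if the following holds whenever $\rho$ is continuous, $\delta_i\to0$ in $(0,1)$, and $\{x_i\}$ is a graphically convergent sequence of solutions of $\HS^{\delta_i\rho}$ with $x_i(0,0)\to x_0$:
\begin{itemize}
\item if $\{x_i\}$ is locally eventually bounded, its graphical limit is a solution of $\HS$ from $x_0$;
\item otherwise, $\HS$ has a solution from $x_0$ with finite escape time.
\end{itemize}
It is \emph{nominally} outer well-posed at $x_0$ if this holds with $\HS$ in place of $\HS^{\delta_i\rho}$.
\end{defn}

\begin{defn}[Inner Well-Posedness]
\label{def:inner}
A family $\{\HS_\delta\}$ is an \emph{inner well-posed perturbation} of $\HS$ at $x_0\in\cl(C)\cup D$ if the distance from $x_0$ to $\cl(C_\delta)\cup D_\delta$ tends to zero with $\delta$, and the following holds. For every $x\in\csol_\HS$ from $x_0$, every $\delta_i\to0$ in $(0,1)$, and every $\xi_i\to x_0$ with $\xi_i\in\cl(C_{\delta_i})\cup D_{\delta_i}$, there is a locally eventually bounded sequence of solutions $x_i$ of $\HS_{\delta_i}$ from $\xi_i$ that converges graphically to $x$. The system $\HS$ is \emph{nominally inner well-posed} at $x_0$ if the constant family $\HS_\delta=\HS$ has this property.
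\end{defn}

\section{Key Properties: Existence and Dependency}
\label{sec:main}

We take one lemma from each notion of well-posedness and then combine the two. Throughout, $\J(\cdot\,;\theta)$ is a cost function depending on a parameter $\theta\in S$, where $0\in S\subset\reals^m$.

\subsection{Compactness, Existence, and Lower Semicontinuity of the Optimal Cost}

Outer well-posedness provides limits of feasible solutions.

\begin{lem}[Compactness]
\label{lem:compact}
Let $\HS$ be outer well-posed at $x_0$ and pre-forward complete from $x_0$, and let $\{\HS_\delta\}$ be dominated. Suppose that $\delta_i\to0$ in $[0,1)$, and that $x_i\in\csol_{\HS_{\delta_i}}$ have initial points $x_i(0,0)\to x_0$ and terminal times $(T_i,J_i)\to(T,J)$. Then there is $x\in\csol_\HS$ such that, along a subsequence,
\[
d(x_i,x)\to0\quad\text{and}\quad e(x_i)\to e(x).
\]
If every $x_i$ is a solution of $\HS$, then nominal outer well-posedness suffices and domination is not needed.
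\end{lem}

\begin{proof}
Pass to a graphically convergent subsequence. No solution of $\HS$ from $x_0$ has finite escape time. Hence, by Definition~\ref{def:outer}, the subsequence is locally eventually bounded and its limit $x$ is a solution of $\HS$ from $x_0$. By Lemma~\ref{lem:graph}, $\dom x$ is compact, $d(x_i,x)\to0$, $(T,J)\in\dom x$, and $x_i(T_i,J_i)\to x(T,J)$. The inclusions $\dom x_i\subset[0,T_i]\times[0,J_i]$ pass to the limit, so $(T,J)$ is the terminal time of $x$.
\end{proof}

We record a consequence for general constraint sets, which is not needed for the main theorems. Part~(a) is \cite[Theorem~8]{AS}, and part~(b) is \cite[Theorems~9 and~10]{AS} with the direction corrected.

\begin{thm}[Existence and Lower Semicontinuity]
\label{thm:exist}
Let $\Omega\subset K\times\mathcal T\times\reals^n$ be closed, where $K$ and $\mathcal T$ are compact, and let $\HS$ be pre-forward complete from each point of $K$.
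\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\HS$ is nominally outer well-posed on $K$, $\J$ is lower semicontinuous on $\Omega$, and \eqref{eq:ocp} is feasible, then \eqref{eq:ocp} has an optimal solution.
\item Let $\HS$ be outer well-posed on $K$, $\{\HS_\delta\}$ be dominated, and $\J(\cdot\,;\cdot)$ be lower semicontinuous at each point of $\Omega\times\{0\}$. Let the constraint sets $M(\theta)$ be uniformly bounded for $\theta$ near zero, with outer limit contained in $M(0)=\Omega$ along every sequence $\theta_i\to0$. Then the optimal cost $v(\delta,\theta)$ for the data $\HS_\delta$, $M(\theta)$, $\J(\cdot\,;\theta)$ is lower semicontinuous at $(0,0)$. For $v(0,\cdot)$, nominal outer well-posedness suffices.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take a minimizing sequence whose initial points and terminal times converge. The solution $x$ given by Lemma~\ref{lem:compact} is feasible since $\Omega$ is closed, and optimal since $\J$ is lower semicontinuous.

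(b) Suppose that $(\delta_i,\theta_i)\to0$ and $v(\delta_i,\theta_i)\to\ell<\infty$, and choose corresponding feasible solutions $x_i$ whose costs tend to $\ell$. Along a subsequence, $e(x_i)$ converges to a point of $\Omega$. By Lemma~\ref{lem:compact}, this point is $e(x)$ for some $x\in\csol_\HS$. Hence $v(0,0)\leq\J(e(x);0)\leq\ell$.
\end{proof}

\subsection{Continuity of the Optimal Cost and Semicontinuity of Optimal Solutions}

Fix $x_0$ and $(T,J)\in\realsgeq\times\nats$. Let $P$ be the set of tuples $p=(\delta,\theta,\xi,T',J')$ with $\delta\in(0,1)$, $\theta\in S$, $\xi\in\cl(C_\delta)\cup D_\delta$, and $(T',J')\in\realsgeq\times\nats$.\footnote{The same restriction on $\xi$ appears in the definition of the perturbed optimal cost in~\cite{AS}. From any other $\xi$ there are no solutions, so the assertions of Theorem~\ref{thm:sol} hold trivially.} The nominal tuple is $\bar p:=(0,0,x_0,T,J)$. For $p\in P\cup\{\bar p\}$, let $\X(p)$ be the set of solutions of $\HS_\delta$ from $\xi$ with terminal time $(T',J')$, let
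\[
h(p):=\inf_{x\in\X(p)}\J(e(x);\theta),
\]
and let $\Opt(p)$ be the possibly empty set of minimizers. The notation $p_i\to\bar p$ always refers to a sequence $p_i=(\delta_i,\theta_i,\xi_i,T_i,J_i)$ in $P$.

Call $y$ a \emph{transit point} if $y=x(T,J)$ for a solution $x$ of $\HS$ from $x_0$ for which $T$ is neither a jump time nor the terminal ordinary time. Inner well-posedness provides feasible solutions that end near any transit point.

\begin{lem}[Recovery]
\label{lem:recovery}
Let $\{\HS_\delta\}$ be an inner well-posed perturbation of $\HS$ at $x_0$, let $y$ be a transit point, and let $p_i\to\bar p$. Then there are $x_i\in\X(p_i)$, for large $i$, such that $e(x_i)\to(x_0,(T,J),y)$.
\end{lem}

\begin{proof}
Let $x$ be as in the definition of a transit point. It neither jumps nor stops at $T$, so $(b,J)\in\dom x$ for some $b>T$. Let $a:=\min\{t:(t,J)\in\dom x\}$. Apply Definition~\ref{def:inner} to the truncation of $x$ at $(b,J)$, and call the resulting solutions $z_i$. For large $i$ we have $J_i=J$ and, by graphical convergence, $\dom z_i$ contains points $(a_i,J)$ and $(b_i,J)$ with $a_i\to a$ and $b_i\to b$.

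If $J=0$, take $a_i=0$. If $J\geq1$, then $a$ is a jump time of $x$, so $a<T$. In both cases $a_i\leq T_i\leq b_i$ for large $i$, and hence $(T_i,J)\in\dom z_i$. Let $x_i$ be the truncation of $z_i$ at this point. Lemma~\ref{lem:graph}(a) gives $z_i(T_i,J)\to y$.
\end{proof}

The hypotheses and the first conclusion of the next theorem are those of \cite[Theorem~13]{AS}.

\begin{thm}[Continuity of the Optimal Cost]
\label{thm:cost}
Suppose that
\begin{enumerate}[label=\textup{(H\arabic*)},leftmargin=*]
\item\label{H1} $\HS$ is outer well-posed at $x_0$ and pre-forward complete from $x_0$;
\item\label{H2} $\{\HS_\delta\}$ is dominated and is an inner well-posed perturbation of $\HS$ at $x_0$;
\item\label{H3} $\reach_\HS(x_0,T,J)$ is nonempty and consists of transit points;
\item\label{H4} $\J(\cdot\,;\cdot)$ is continuous at $(x_0,(T,J),y;0)$ for every $y\in\reals^n$.
\end{enumerate}
Then $h(p)\to h(\bar p)$ as $p\to\bar p$ in $P$. Moreover, if $p_i\to\bar p$ and $x_i\in\X(p_i)$ satisfy
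\begin{equation}
\label{eq:near}
\J(e(x_i);\theta_i)-h(p_i)\to0,
\end{equation}
then $d(x_i,x)\to0$ along a subsequence, for some $x\in\Opt(\bar p)$.
\end{thm}

\begin{proof}
Let $p_i\to\bar p$. By Lemma~\ref{lem:recovery} and \ref{H4}, we have $\limsup_i h(p_i)\leq\J(x_0,(T,J),y;0)$ for each transit point $y$. Taking the infimum over $y$ and using \ref{H3},
\begin{equation}
\label{eq:limsup}
\limsup_{i\to\infty}h(p_i)\leq h(\bar p)<\infty .
\end{equation}
In particular, $h(p_i)$ is finite for large $i$, so there are $x_i\in\X(p_i)$ satisfying~\eqref{eq:near}. For any such sequence, Lemma~\ref{lem:compact} gives $x\in\X(\bar p)$ and a subsequence along which $d(x_i,x)\to0$ and $e(x_i)\to e(x)$. Along it, \ref{H4}, \eqref{eq:near}, and \eqref{eq:limsup} give
\begin{equation}
\label{eq:chain}
\begin{aligned}
h(\bar p)\leq\J(e(x);0)&=\lim_{i\to\infty}\J(e(x_i);\theta_i)\\
&=\lim_{i\to\infty}h(p_i)\leq h(\bar p).
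\end{aligned}
\end{equation}
Equality holds throughout. Thus $x\in\Opt(\bar p)$, and every sequence $p_i\to\bar p$ has a subsequence along which $h(p_i)\to h(\bar p)$. This proves both claims.
\end{proof}

The second conclusion contains all of \cite[Theorem~15]{AS}, with a neighborhood that does not depend on~$\tau$.

\begin{thm}[Optimal Solutions]
\label{thm:sol}
Under \ref{H1}--\ref{H4}, the following hold.
\begin{description}[leftmargin=1em]
\item[Local Boundedness:] One compact set contains the range of every $x\in\Opt(p)$, for all $p\in P$ near $\bar p$.
\item[Outer Semicontinuity:] If $p_i\to\bar p$ and the solutions $x_i\in\Opt(p_i)$ converge graphically, then their limit belongs to $\Opt(\bar p)$.
\item[Upper Semicontinuity:] Let $\varepsilon>0$. For all $p\in P$ near $\bar p$ and all $x'\in\Opt(p)$, some $x\in\Opt(\bar p)$ is $(\tau,\varepsilon)$-close to $x'$ for every $\tau\geq0$.
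\end{description}
\end{thm}

\begin{proof}
If $p_i\to\bar p$ and $x_i\in\Opt(p_i)$, then \eqref{eq:near} holds, so a subsequence converges in $d$ to some $x\in\Opt(\bar p)$. This proves the second statement. If the first failed, we could choose such a sequence with $\max|x_i|\to\infty$. If the third failed, we could choose one at $d$-distance at least $\min\{\varepsilon,1\}$ from every element of $\Opt(\bar p)$. Neither has a subsequence converging in $d$ to an element of $\Opt(\bar p)$.
\end{proof}

The unperturbed case gives \cite[Corollaries~14 and~16]{AS}.

\begin{cor}
\label{cor:nominal}
Let $\HS$ be nominally outer and nominally inner well-posed at $x_0$ and pre-forward complete from $x_0$, and assume \ref{H3} and \ref{H4}. Then the conclusions of Theorems~\ref{thm:cost} and~\ref{thm:sol} hold for $\HS_\delta=\HS$.
\end{cor}

\begin{proof}
Hypotheses \ref{H1} and \ref{H2} enter only through Lemmas~\ref{lem:compact} and~\ref{lem:recovery}, and both lemmas apply.
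\end{proof}

\section{Remarks on the Assumption at the Final Time}
\label{sec:remarks}

Hypothesis \ref{H3} is used only to obtain~\eqref{eq:limsup}. For this it is enough that the terminal point of one element of $\Opt(\bar p)$ be a transit point. Theorems~\ref{thm:cost} and~\ref{thm:sol} and Corollary~\ref{cor:nominal} therefore hold with that condition in place of \ref{H3}.

Transit points are not needed at all if the terminal time may vary in a small window. A function $\alpha:\realsgeq\to\realsgeq$ is of class $\mathcal K$ if it is continuous, strictly increasing, and zero at zero.

\begin{thm}
\label{thm:window}
Assume \ref{H1}, \ref{H2}, \ref{H4}, and $R:=\reach_\HS(x_0,T,J)\neq\varnothing$. There is a class-$\mathcal K$ function $\alpha$, independent of $\J$, such that
\[
v_i:=\inf_{T'\geq0,\ |T'-T|\leq\varepsilon_i}h(\delta_i,\theta_i,\xi_i,T',J)\to h(\bar p)
\]
whenever $(\delta_i,\theta_i,\xi_i,T,J)\in P$, $0<\varepsilon_i\to0$, $\theta_i\to0$, and $\max\{\delta_i,|\xi_i-x_0|\}\leq\alpha(\varepsilon_i)$.
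\end{thm}

\begin{proof}
Say that $r\in(0,1]$ \emph{suits} $\varepsilon>0$ if the following holds for all $\delta\in(0,r)$, all $\xi\in\cl(C_\delta)\cup D_\delta$ with $|\xi-x_0|<r$, and all $y\in R$: some solution $z$ of $\HS_\delta$ from $\xi$ satisfies $|t-T|\leq\varepsilon$ and $|z(t,J)-y|\leq\varepsilon$ at some $(t,J)\in\dom z$.

Such an $r$ exists. Otherwise there are violating triples $(\delta_k,\xi_k,y_k)$ with $(\delta_k,\xi_k)\to(0,x_0)$. The set $R$ is compact by Lemma~\ref{lem:compact}, so we may assume $y_k\to y\in R$. Definition~\ref{def:inner}, applied to an element of $\X(\bar p)$ ending at $y$, gives solutions $z_k$ of $\HS_{\delta_k}$ from $\xi_k$ and times $t_k$ with $(t_k,z_k(t_k,J))\to(T,y)$, a contradiction.

The supremum $r(\varepsilon)$ of the numbers that suit $\varepsilon$ also suits $\varepsilon$, and it is nondecreasing in $\varepsilon$. Hence $\alpha(\varepsilon):=\int_0^\varepsilon r(s)\exp(-s)\,ds$ is of class $\mathcal K$, and $\alpha(\varepsilon)<r(\varepsilon)$. Truncating the solutions $z$ at $(t,J)$ gives~\eqref{eq:limsup} with $v_i$ in place of $h(p_i)$. Now choose solutions whose costs exceed the infima $v_i$ by at most $1/i$. Lemma~\ref{lem:compact} applies to each of their subsequences, and \eqref{eq:chain}, with the same replacement, gives $v_i\to h(\bar p)$.
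\end{proof}

As in Corollary~\ref{cor:nominal}, the nominal notions of well-posedness suffice when $\HS_\delta=\HS$. That case is \cite[Theorem~18]{AS}.

\section{Examples}
\label{sec:ex}

In this section only, we use the fact that a system with closed sets $C,D$ and continuous single-valued maps $F,G$ is outer well-posed \cite[Theorem~6.30]{book}.

\subsection{Thermostat}

Consider the thermostat dynamics of \cite[Section~6.1]{AS} with normalized constants: $C=D=\reals\times\{0,1\}$, $F(z,q)=(q-z,0)$, and $G(z,q)=(z,1-q)$. The system is outer well-posed, and its solutions are bounded. It is nominally inner well-posed, since a solution is approximated from nearby initial points by keeping its jump times.

Let $x_0=(0,1)$, $T>0$, and $J=1$. Switching at time $s\in[0,T]$ gives $z(T,1)=\exp(s-T)-\exp(-T)$, which is strictly increasing in $s$. The largest value is reached only by jumping at $T$, so \ref{H3} fails for every $T>0$. For the cost $|z(T,1)-z^*|$ with $0\leq z^*<1-\exp(-T)$, however, the optimal solution switches before $T$ and can keep flowing after $T$. By Section~\ref{sec:remarks}, the conclusions of Corollary~\ref{cor:nominal} hold.

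\subsection{The Direction of Semicontinuity}

First, let $C=\reals$, $D=\varnothing$, and $F(x)=2\sqrt{|x|}$. This system is outer well-posed and, by sublinear growth, pre-forward complete. Take the cost $|x(1,0)|$ and $M(\theta)=\{\theta\}\times\{(1,0)\}\times[0,4]$ for $\theta\in[0,1]$. The optimal cost is $0$ at $\theta=0$ and $(1+\sqrt\theta)^2$ for $\theta>0$. It is not upper semicontinuous at zero, contrary to \cite[Theorems~9 and~10]{AS} as printed. Theorem~\ref{thm:exist}(b) is the valid statement.

Second, let $C=D=\reals$, $F=0$, $G(0)=\{1\}$, and $G(x)=\{0,1\}$ for $x\neq0$. All solutions are bounded. Replacing the values of a solution from $0$ on $I^0\times\{0\}$ by $\xi$ gives a solution from $\xi$, so the system is nominally inner well-posed at $0$, also in the sense of~\cite{AS}. For $x_0=0$ and $(T,J)=(1,1)$, the only reachable point is $1$, and jumping at time $1/2$ shows that it is a transit point. The minimum of $|x(1,1)|$ is $1$ from $\xi=0$ and $0$ from every $\xi\neq0$. It is not lower semicontinuous at zero, contrary to \cite[Theorem~11 and Corollary~12]{AS} as printed. The valid statement is~\eqref{eq:limsup}, whose proof needs only inner well-posedness, \ref{H3}, and upper semicontinuity of $\J$ at the points in \ref{H4}.

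\section{Conclusion}

The continuity theorem of Alt{\i}n and Sanfelice follows from the direct method applied to solutions. Inner well-posedness bounds the perturbed optimal costs from above, and outer well-posedness turns nearly optimal perturbed solutions into a nominal solution. Comparing costs then shows that the optimal costs converge and that this solution is optimal. The perturbed problems need not have minimizers, so the result also covers problems solved up to a vanishing error in the cost.

\end{document}
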